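# Blind Analysis of Sliced Wasserstein Barycenters: One Entropy-Regularized Barycenter Determines Generic Compactly Supported Templates up to Translation and Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *blind analysis problem* in the sliced Wasserstein barycentric coding model: recover both the templates and the weights from a barycenter. In dimension $d\ge2$, with any positive entropy penalty on the barycenter, we prove that one barycenter suffices for generic compactly supported templates with positive weights. Among all finite dictionaries with finite second moments, it determines every template up to translation and scale. For normalized templates, it determines their number, the templates and the weights exactly. The result covers almost all histograms on prescribed non-collinear supports, almost all point clouds of a common size $m\ge5$, and a dense $G_\delta$ set of dictionaries on a convex body. For such point clouds, normalized and of known number and size, $n$ samples of the barycenter recover all points and weights at rate $n^{-1/2}$. Identification from one barycenter fails in the classical Wasserstein geometry, and it fails without regularization. In the unregularized sliced model, we prove that the quadratic program of Díaz Martín and Murphy recovers every weight vector, for an open dense set of known atomless dictionaries.

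## 1 Introduction

This work asks how much an optimal transport barycenter remembers about the measures it averages. Fix $d\ge2$. Let $\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, let $[N]:=\{1,\dots,N\}$, and let $\Delta_{N-1}$ be the probability simplex. A *weighted dictionary* is a finite list $D=(\lambda_j,\nu_j)_{j=1}^N$ of *templates* $\nu_j\in\mathcal P_2(\mathbb R^d)$ and *weights* $\lambda\in\Delta_{N-1}$. For $\varepsilon\ge0$, we consider the sliced Wasserstein (SW) barycenter functional

$$
\mathcal F^D_\varepsilon(\mu)=\frac12\sum_{j=1}^N\lambda_j\,SW_2(\mu,\nu_j)^2+\varepsilon\operatorname{Ent}(\mu),\qquad \mu\in\mathcal P_2(\mathbb R^d). \tag{1}
$$

Here $\operatorname{Ent}(\mu)=\int f\log f$ if $\mu$ has density $f$, and $\operatorname{Ent}(\mu)=+\infty$ otherwise. This term is omitted when $\varepsilon=0$.

Díaz Martín and Murphy (2026) study $\varepsilon=0$ through the Wasserstein gradient flow of (1). Adding Brownian noise to that flow corresponds to $\varepsilon>0$. In that case (1) has a unique minimizer, denoted by $\operatorname{Bar}_\varepsilon(D)$. The penalty acts on the barycenter, not on the transport plans.

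The barycentric coding model (BCM) is built around the first two tasks below. We focus on the third.

1. *The Synthesis Problem:* compute the barycenter from the templates and the weights.
2. *The Analysis Problem:* compute the weights from the templates and the barycenter.
3. *The Blind Analysis Problem:* compute the templates and the weights from the barycenter alone.

The third task asks for $N$ measures given one. A mixture does not determine its components. A classical Wasserstein barycenter, with or without the entropy penalty, is always also the barycenter of a single template (Proposition 2). Our main result, Theorems 2 and 3, shows that slicing changes this:

> *Let $\varepsilon>0$, and let $D$ have positive weights and generic compactly supported templates, normalized to have mean zero and second moment one. Any finite dictionary of distinct normalized templates, with positive weights and the same regularized barycenter, is a reordering of $D$.*

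The competing dictionary may have any size, and its templates need not be discrete, compactly supported or generic.

Two facts are responsible. First, the regularized barycenter determines the 1D barycenter of the projected templates in every direction. Second, this family of 1D barycenters generically has only one decomposition into projections of measures on $\mathbb R^d$.

**Related Work.**

- *Barycentric Coding Model.* Analysis with a known dictionary goes back to Bonneel et al. (2016) and Werenski et al. (2022). The closest work is Díaz Martín and Murphy (2026), who derive a quadratic program for SW coordinates. They show that its zeros are the true coordinates for the problem restricted to a compact convex set, when the query is absolutely continuous, has full support there, and has uniformly Lipschitz slice maps. They do not address generic uniqueness of the coordinates or recovery of the dictionary.

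- *Dictionary Learning.* Learning templates from many measures was proposed by Schmitz et al. (2018); see Mallery et al. (2026) for the linearized model. Mueller et al. (2022) show that the Wasserstein problem can have many solutions, and use a regularizer to select one for data on a geodesic. For linear mixtures, uniqueness requires several observations and conditions such as separability (Donoho and Stodden, 2003). Tanguy et al. (2023) reconstruct one discrete measure from its own projections.

- *SW Barycenters.* Sliced and Radon barycenters were developed by Bonneel et al. (2015). Functional (1) with $N=1$ is the objective of Liutkus et al. (2019). Its classical analogue is studied by Bigot et al. (2019) and Carlier et al. (2021). Choi and Seo (2026, Prop. 4), extending Bonnotte (2013, Lem. 5.7.2), prove that a critical point of $SW_2^2(\cdot,\nu)$ with full support equals $\nu$. Our Theorem 1 instead compares two arbitrary dictionaries that produce the same nonzero gradient.

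- *Strategies and Techniques.* Lemma 1 is a standard Fourier-slice argument about the kernel of the dual Radon transform (Solmon, 1987; Helgason, 1999). Our notion of summand uses the convexity behind zonoid trimmed regions (Koshevoy and Mosler, 1997). The use of triangles and of Baire category is modeled on Minkowski indecomposability (Shephard, 1963; Schneider, 2014, Sec. 3.2). The argument with slopes draws on parallel redrawings (Whiteley, 1996) and on reconstruction from unlabeled distances (Boutin and Kemper, 2004).

**Contributions and Organization.** Section 2 fixes notation. Section 3 recovers the 1D barycenters from the regularized barycenter of compactly supported templates. Section 4 proves generic unique decomposition and the main theorem. Section 5 gives the rate $n^{-1/2}$ for generic point clouds. Section 6 treats $\varepsilon=0$, where blind analysis is impossible but ordinary analysis is exact for generic atomless dictionaries. Complete proofs are in the appendix.

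## 2 Preliminaries

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, so that $\int\theta\theta^\top d\sigma=\frac1d\mathrm{Id}$. For $\theta\in\mathbb R^d$, let $\mu^\theta$ be the law of $x\cdot\theta$ under $\mu$. Write $F_\mu(\theta,s)$ for its distribution function and $Q_\mu(\theta,t)$, $0<t<1$, for its left-continuous quantile function. The map $\theta\mapsto Q_\mu(\theta,\cdot)$ is continuous into $L^2(0,1)$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb S^{d-1}\times(0,1))$. Then $SW_2(\mu,\nu)=\|Q_\mu-Q_\nu\|\le W_2(\mu,\nu)$, and

$$
\mathcal F_0^D(\mu)=\tfrac12\|Q_\mu-Q_D\|^2+\text{const},\qquad Q_D:=\sum_{j=1}^N\lambda_jQ_{\nu_j}. \tag{2}
$$

The function $Q_D(\theta,\cdot)$ is the quantile function of the 1D barycenter of the $\nu_j^\theta$. The functional $\mathcal F_0^D$ is convex under mixtures and weakly lower semicontinuous.

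Let $\bar x_\nu$ be the mean of $\nu$, and set $q_\nu(\theta,t):=Q_\nu(\theta,t)-\bar x_\nu\cdot\theta$. For $\alpha\ge0$, the Cramér–Wold theorem gives

$$
q_\rho=\alpha q_\nu\iff \rho=(\alpha\,\mathrm{Id}+z)_\#\nu\ \text{ for some }z\in\mathbb R^d. \tag{3}
$$

We call $\nu$ *normalized* if $\bar x_\nu=0$ and $\int|x|^2d\nu=1$.

If $\mu$ is atomless, then so is $\mu^\theta$ for $\sigma$-a.e. $\theta$, by Fubini's theorem. For such $\mu$, define

$$
T_D^\mu(\theta,s):=Q_D\big(\theta,F_\mu(\theta,s)\big),\qquad V_D^\mu(x):=\int_{\mathbb S^{d-1}}T^\mu_D(\theta,x\cdot\theta)\,\theta\,d\sigma(\theta). \tag{4}
$$

Write $T_j^\mu$ and $V_j^\mu$ when $Q_D$ is replaced by $Q_{\nu_j}$. These vector fields belong to $L^2(\mu;\mathbb R^d)$. In the notation of Díaz Martín and Murphy (2026), $U_j^\mu=\frac1d\mathrm{Id}-V_j^\mu$, and their fixed-point synthesis step is $\mu\mapsto(d\,V_D^\mu)_\#\mu$.

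## 3 Regularized SW Barycenters and Their Inversion

**Standing Assumptions:** In Sections 3–5, $\varepsilon>0$ is fixed. It may be arbitrarily small.

**Proposition 1.** *For every weighted dictionary $D$, the functional $\mathcal F_\varepsilon^D$ has a unique minimizer $\mu$. Its density $f$ is positive a.e. and satisfies, in the sense of distributions,*

$$
\varepsilon\nabla f=\big(V_D^\mu-\tfrac xd\big)f. \tag{5}
$$

*If the templates are supported in $\{|x|\le R\}$, then*

$$
f(x)\propto\exp\Big(\frac{\Psi(x)-|x|^2/(2d)}{\varepsilon}\Big),\qquad \Psi(x):=\int_{\mathbb S^{d-1}}\int_0^{x\cdot\theta}T_D^\mu(\theta,s)\,ds\,d\sigma(\theta), \tag{6}
$$

*and $\Psi$ is $R$-Lipschitz.*

**Proof sketch.** The infinite slope of $t\log t$ at zero forces positivity. Equation (5) is the transport first-variation.

By (5), the barycenter reveals $V_D^\mu$ on all of $\mathbb R^d$. The next lemma undoes the average over directions.

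**Lemma 1.** *Let $g:\mathbb S^{d-1}\times\mathbb R\to\mathbb R$ be measurable. Assume that $g(-\theta,-s)=-g(\theta,s)$ a.e. and that $|g(\theta,s)|\le G(\theta)$ for some $G\in L^1(\sigma)$. If $\int g(\theta,x\cdot\theta)\,\theta\,d\sigma=0$ for a.e. $x\in\mathbb R^d$, then $g(\theta,s)=\beta(\theta)$ a.e., where $\int\beta(\theta)\theta\,d\sigma=0$.*

**Proof sketch.** The Fourier transform of $g$ in $s$ is supported at the origin, and a bounded polynomial is constant.

**Theorem 1.** *Let $D$ have compactly supported templates, and let $D'$ be any weighted dictionary. Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ have an a.e. positive density. The following are equivalent:*

*(i) $Q_D=Q_{D'}$;*

*(ii) $\operatorname{Bar}_\varepsilon(D)=\operatorname{Bar}_\varepsilon(D')$;*

*(iii) the unregularized synthesis steps from $\mu_0$ agree, that is, $(d\,V_D^{\mu_0})_\#\mu_0=(d\,V_{D'}^{\mu_0})_\#\mu_0$.*

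**Proof sketch.** Both (ii) and (iii) give $V_D^\mu=V_{D'}^\mu$ for some $\mu$ with positive density. Monotonicity transfers the boundedness of $V_{D'}^\mu$ to an integrable bound on $T_{D'}^\mu$, so Lemma 1 applies.

Adding the score $\nabla\log f$ to the Gram matrix therefore makes the analysis criterion exact.

**Corollary 1.** *Let $\mu=\operatorname{Bar}_\varepsilon(D)$ have density $f$, where $D=(\lambda_j,\nu_j)_{j=1}^N$ has compactly supported templates. Let $\mathcal A_\varepsilon(\mu)$ be the Gram matrix in $L^2(\mu;\mathbb R^d)$ of the fields $U_j^\mu+\varepsilon\nabla\log f$. Then $\lambda'\in\Delta_{N-1}$ generates $\mu$ from the same templates if and only if $\lambda'^\top\mathcal A_\varepsilon(\mu)\lambda'=0$. If the $Q_{\nu_j}$ are affinely independent, then $\lambda$ is the only such vector.*

Compact support cannot be dropped from Theorem 1.

**Example 1.** Give equal weights to $\mathcal N(0,\mathrm{Id}+e_je_j^\top)$, $j\in[d]$. The regularized barycenter equals that of a single isotropic Gaussian template, although the two fields $Q_D$ differ.

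## 4 The Blind Analysis Problem

Theorem 1 reduces blind analysis to recovering the terms of the sum $Q_D$. Each function $g=q_\nu$, and hence each nonnegative combination of such functions, has two properties:

- **(M)** For every $\theta$, the function $t\mapsto g(\theta,t)$ is nondecreasing.
- **(C)** For every $t$, the function $\theta\mapsto\int_t^1g(\theta,u)\,du$ is convex on $\mathbb R^d$.

Property (C) holds because $\int_t^1Q_\nu(\theta,u)\,du$ is the maximum of $\int w(x)\,x\cdot\theta\,d\nu$ over all $0\le w\le1$ with $\int w\,d\nu=1-t$.

We call $\rho\in\mathcal P_2(\mathbb R^d)$ a *summand* of $(\nu_1,\dots,\nu_N)$ if $\sum_jq_{\nu_j}-q_\rho$ satisfies (M) and (C). We call the family *rigid* if the $q_{\nu_j}$ are linearly independent and every summand satisfies $q_\rho=\alpha q_{\nu_j}$ for some $j\in[N]$ and $\alpha\ge0$.

Rigidity is unchanged when each template is translated and dilated by a factor $\alpha_j>0$. Indeed, a summand of the new family, dilated by $1/\max_j\alpha_j$, is a summand of the old one. In particular, a rigid family stays rigid after normalization.

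**Theorem 2.** *Let $N\ge1$.*

*(a) (Histograms.) Let $Y_1,\dots,Y_N\subset\mathbb R^d$ be finite sets, none contained in a line. They may coincide, as for images on a pixel grid. Let $\nu_j$ have positive masses $p_j$ on $Y_j$. The family is rigid for all $(p_1,\dots,p_N)$ outside finitely many hyperplanes of the product of simplices.*

*(b) (Point clouds.) Let each $\nu_j$ be uniform on $m\ge5$ points. The family is rigid if the $Nmd$ coordinates are algebraically independent over $\mathbb Q$, and hence for Lebesgue-a.e. choice of points.*

*(c) (General measures.) Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. The rigid families form a dense $G_\delta$ subset of $(\mathcal P(K),W_2)^N$.*

**Proof sketch.** By (M), the quantile function of a summand can jump only at levels where that of some template jumps. In (a), generic masses let each level identify its template, and rotating $\theta$ shows that a summand cannot use levels of two templates. In (b), property (C) forces each difference of points of a summand to be parallel to an edge of a template. Four points impose a relation on six slopes, which generic edges satisfy only when they come from four points of one template. Part (c) follows from (a) and compactness of the set of summands.

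**Theorem 3 (Blind analysis).** *Let $\varepsilon>0$. Let $D=(\lambda_j,\nu_j)_{j=1}^N$ have positive weights and a rigid family of compactly supported templates. Let $D'=(\lambda'_k,\nu'_k)_{k=1}^{N'}$ be any weighted dictionary with positive weights. Then $\operatorname{Bar}_\varepsilon(D')=\operatorname{Bar}_\varepsilon(D)$ if and only if $\sum_k\lambda_k'\bar x_{\nu_k'}=\sum_j\lambda_j\bar x_{\nu_j}$ and there exist $\pi:[N']\to[N]$, $\alpha_k\ge0$ and $z_k\in\mathbb R^d$ such that*

$$
\nu_k'=(\alpha_k\mathrm{Id}+z_k)_\#\nu_{\pi(k)}\quad(k\in[N']),\qquad \sum_{k:\,\pi(k)=j}\lambda_k'\alpha_k=\lambda_j\quad(j\in[N]). \tag{7}
$$

*In particular, if both dictionaries consist of distinct normalized templates and have the same regularized barycenter, then $N'=N$ and $D'$ is a reordering of $D$.*

**Proof sketch.** By Theorem 1, each $\nu_k'$, dilated by $\lambda_k'$, is a summand. Rigidity identifies it, and linear independence identifies the weights.

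**Remark 1.** By Theorem 1, the same conclusion holds if one observes a single unregularized synthesis step from a known positive density.

Some genericity is needed, and so is the sliced geometry.

**Example 2.** Let $Y$ be the vertex set of a triangle with side vectors $v_1,v_2,v_3$. The uniform measures on $Y$ and $-Y$, equally weighted, have the same regularized barycenter as the three equally weighted uniform measures on $\{0,\pm\frac34v_i\}$. Indeed, in both cases $Q_D(\theta,\cdot)$ equals $-w,0,w$ on the three thirds of $(0,1)$, where $w=\frac14\sum_i|v_i\cdot\theta|$.

**Proposition 2.** *If $\mu$ minimizes $\frac12\sum_j\lambda_jW_2^2(\cdot,\nu_j)+\varepsilon\operatorname{Ent}$, then it also minimizes $\frac12W_2^2(\cdot,\nu')+\varepsilon\operatorname{Ent}$ for a single measure $\nu'\in\mathcal P_2(\mathbb R^d)$.*

**Proof sketch.** Push $\mu$ forward by the weighted average of its optimal maps to the templates.

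## 5 Recovery from Samples

Let $\mathcal D_{N,m}$ be the compact set of weighted dictionaries whose $N$ templates are normalized uniform measures on lists of $m$ points. Let $\operatorname{dist}(D,D')$ be the Euclidean distance between the arrays of weights and points, minimized over relabelings of the templates and of the points within each template. We compare measures through their half-space masses:

$$
\operatorname{HS}(\mu,\mu'):=\sup_{\theta\in\mathbb S^{d-1},\,s\in\mathbb R}|F_\mu(\theta,s)-F_{\mu'}(\theta,s)|.
$$

**Theorem 4.** *Let $D\in\mathcal D_{N,m}$ have positive weights, and let its templates be the normalizations of point clouds as in Theorem 2(b). There is $C=C(D,\varepsilon)<\infty$ such that*

$$
\operatorname{dist}(D,D')\le C\operatorname{HS}\big(\operatorname{Bar}_\varepsilon(D),\operatorname{Bar}_\varepsilon(D')\big)\qquad\text{for all }D'\in\mathcal D_{N,m}. \tag{8}
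$$

*Let $\widehat\mu_n$ be the empirical measure of $n$ independent samples from $\operatorname{Bar}_\varepsilon(D)$. Let $\widehat D_n$ be a measurable minimizer of $D'\mapsto\operatorname{HS}(\widehat\mu_n,\operatorname{Bar}_\varepsilon(D'))$ over $\mathcal D_{N,m}$. Then, for a constant $C'=C'(D,\varepsilon)$,*

$$
\mathbb E\operatorname{dist}(\widehat D_n,D)\le C'n^{-1/2}.
$$

**Proof sketch.** If (8) failed, Theorem 3 would localize the failure near $D$. Rescaling would give a nonzero velocity of the points that leaves the density unchanged to first order. By Lemma 1, it also leaves $Q_D$ unchanged to first order. This forces all points of each template to have the same velocity, which centering excludes.

## 6 The Unregularized Case

For $\varepsilon=0$, every measure is its own barycenter, so blind analysis from one barycenter is impossible. Even the weights of a known dictionary can be lost. The following is a variant of Example 2 of Díaz Martín and Murphy (2026).

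**Example 3.** In $\mathbb R^2$, let $\nu_1$ be uniform on $\{\pm e_1\}$ and $\nu_2$ uniform on $\{\pm\frac\pi2e_2\}$. Then $\nu_1$ minimizes $\mathcal F_0^D$ for every $\lambda_2\in[0,\frac14]$.

For generic atomless dictionaries, the weights survive and stationarity alone identifies them. Let $\mathcal P_2^\circ$ be the set of atomless measures in $\mathcal P_2(\mathbb R^d)$, with the $W_2$ topology. Let $\mathcal A(\mu)$ be the Gram matrix of the $U_j^\mu$ in $L^2(\mu;\mathbb R^d)$.

**Theorem 5.** *For every $N$, there is an open dense set $\mathcal O\subset(\mathcal P_2^\circ)^N$ with the following property. If $(\nu_j)_j\in\mathcal O$, $\lambda\in\Delta_{N-1}$, and $\mu$ minimizes $\mathcal F_0^D$, then $\mu$ is atomless and $\lambda$ is the unique minimizer of $\lambda'\mapsto\lambda'^\top\mathcal A(\mu)\lambda'$ on $\Delta_{N-1}$.*

**Proof sketch.** It suffices that the $V_j^\mu$ be linearly independent at every barycenter, which is an open condition. For density, add small tails with different decay rates to the templates. Every barycenter then has unbounded support, and the $V_j^\mu$ grow at different rates along it.

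## 7 Conclusions & Discussion

For generic compactly supported templates, regularized sliced averaging loses only the positions and scales of its inputs. Dictionary identification therefore needs neither separability nor a variety of observed weights. It also follows that releasing such an average exactly does not conceal the datasets behind it.

The results have three limits. The estimator in Theorem 4 is defined by a nonconvex problem, and we give no efficient algorithm for it. Its constant is not explicit and may deteriorate as $\varepsilon\to0$ or as $N$ and $m$ grow. Finally, Theorem 2(c) is a statement about Baire category, and we do not prove rigidity for any particular family of absolutely continuous templates.

## Appendix A. Proofs of Main Results

### A.1 Regularized SW Barycenters and Their Inversion

Let $\mu$ be atomless and $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Coupling $(x+tv(x))\cdot\theta$ with $T_j^\mu(\theta,x\cdot\theta)$, for $x\sim\mu$, and expanding the square gives

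$$
\mathcal F_0^D\big((\mathrm{Id}+tv)_\#\mu\big)\le\mathcal F_0^D(\mu)+t\int\big(\tfrac xd-V_D^\mu\big)\cdot v\,d\mu+O(t^2) \tag{9}
$$

for both signs of $t$.

**Proof of Proposition 1.** Write $M_2(\mu)=\int|x|^2d\mu=d\|Q_\mu\|^2$. By (2), $\mathcal F_0^D\ge M_2/(4d)-C$. Comparison with a Gaussian gives $\varepsilon\operatorname{Ent}\ge-M_2/(8d)-C$. Minimizing sequences thus have bounded second moments, and on such sets both terms of (1) are weakly lower semicontinuous. Hence a minimizer exists. It is unique because the entropy is strictly convex.

Suppose that $f=0$ on a bounded set of positive Lebesgue measure. Mix $\mu$ with a fraction $t$ of the uniform measure on that set. The entropy changes by $t\log t+O(t)$, while by convexity $\mathcal F_0^D$ increases by at most $O(t)$. This contradicts minimality, so $f>0$ a.e.

Change of variables gives

$$
\operatorname{Ent}((\mathrm{Id}+tv)_\#\mu)=\operatorname{Ent}(\mu)-t\int\operatorname{div}v\,d\mu+O(t^2).
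$$

Together with (9) and minimality, this yields $\int(\frac xd-V_D^\mu)\cdot v\,f=\varepsilon\int f\operatorname{div}v$, which is (5).

In the compact case, $|T_D^\mu|\le R$, so $\Psi$ is $R$-Lipschitz with weak gradient $V_D^\mu$. By (5), $f\in W^{1,1}_{\rm loc}$, and its product with $\exp(-(\Psi-|x|^2/(2d))/\varepsilon)$ has zero gradient. This proves (6). ∎

**Proof of Lemma 1.** For a Schwartz function $\phi$ on $\mathbb R^d$, let $\mathcal R\phi(\theta,s)$ be its integral over $\{x\cdot\theta=s\}$. Testing the hypothesis against $\nabla\phi$ and applying Fubini's theorem gives

$$
\iint g(\theta,s)\,\partial_s\mathcal R\phi(\theta,s)\,ds\,d\sigma(\theta)=0. \tag{10}
$$

Take $Y\in C^\infty(\mathbb S^{d-1})$ and a Schwartz function $\chi$ with $\widehat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. The formula

$$
\widehat\phi(r\theta)=Y(\theta)\widehat\chi(r)+Y(-\theta)\widehat\chi(-r)
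$$

is invariant under $(r,\theta)\mapsto(-r,-\theta)$ and defines $\widehat\phi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. By the Fourier slice theorem, $\mathcal R\phi(\theta,s)=Y(\theta)\chi(s)+Y(-\theta)\chi(-s)$.

Since $g$ is odd, (10) becomes $\int g_Y\chi'\,ds=0$, where $g_Y(s):=\int g(\theta,s)Y(\theta)\,d\sigma$ is bounded. Thus $\widehat{g_Y}$ is supported at the origin. So $g_Y$ is a.e. a polynomial, and hence a constant.

For $\eta\in C_c^\infty(\mathbb R)$, the integrable function $\theta\mapsto\int g(\theta,s)\eta'(s)\,ds$ therefore integrates to zero against every $Y$, and vanishes a.e. Using a countable dense family of $\eta$, we obtain $g(\theta,s)=\beta(\theta)$ a.e. The hypothesis then reads $\int\beta\theta\,d\sigma=0$. ∎

**Lemma 2.** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ have an a.e. positive density. Let $D$ have compactly supported templates, and let $D'$ be arbitrary. If $V_D^\mu=V_{D'}^\mu$ a.e., then $Q_D=Q_{D'}$ everywhere.*

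**Proof.** Write $T,V$ and $T',V'$ for the objects (4) of $D$ and $D'$. The function $F_\mu$ is continuous on $\mathbb S^{d-1}\times\mathbb R$, and each $F_\mu(\theta,\cdot)$ is a locally absolutely continuous homeomorphism onto $(0,1)$. The functions $Q_{D'}(\theta,\cdot)$ are monotone and uniformly bounded in $L^2$, so $|Q_{D'}(\theta,t)|\le C\min(t,1-t)^{-1/2}$. Hence $T'$ is locally bounded and $V'$ is finite everywhere.

Since $V'=V$ a.e., $V$ is bounded, and $T'$ is nondecreasing in $s$, we have for a.e. $x$

$$
\int|T'(\theta,x\cdot\theta)-T'(\theta,0)|\,|x\cdot\theta|\,d\sigma=x\cdot\big(V'(x)-V'(0)\big)\le C|x|.
$$

Average over $x\sim\mathcal N(0,r^2\mathrm{Id})$ and divide by $r$. With $\zeta\sim\mathcal N(0,1)$, this gives

$$
\int\mathbb E\big[|T'(\theta,r\zeta)-T'(\theta,0)|\,|\zeta|\big]\,d\sigma\le C\sqrt d.
$$

By monotone convergence as $r\to\infty$, the function $T'(\theta,+\infty)-T'(\theta,-\infty)$ is $\sigma$-integrable. Thus $\sup_s|T'(\theta,s)|$ is integrable too.

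Both $T$ and $T'$ are odd a.e., because $F_\mu(-\theta,-s)=1-F_\mu(\theta,s)$ and $Q_\nu(-\theta,1-t)=-Q_\nu(\theta,t)$ for all but countably many $t$. Lemma 1, applied to $T-T'$, gives $Q_D-Q_{D'}=\beta(\theta)$ a.e. Integrating in $t$ shows that $\beta(\theta)=z\cdot\theta$, where $z$ is the difference of the weighted means. Then $0=\int\beta\theta\,d\sigma=z/d$.

So $Q_D=Q_{D'}$ a.e. Equality everywhere follows from $L^2$-continuity in $\theta$ and left-continuity in $t$. ∎

**Proof of Theorem 1.** By (2) and (4), (i) implies (ii) and (iii).

If (ii) holds with common barycenter $\mu$, then (5) and $f>0$ give $V_D^\mu=V_{D'}^\mu$ a.e. Lemma 2 yields (i).

Suppose that (iii) holds. As shown above, $T_D^{\mu_0}$ and $T_{D'}^{\mu_0}$ are locally bounded and nondecreasing in $s$. So $V_D^{\mu_0}$ and $V_{D'}^{\mu_0}$ are a.e. the gradients of finite convex functions, defined like $\Psi$ in (6). Two gradients of convex functions that push an absolutely continuous measure to the same target agree a.e. for that measure (McCann, 1995). Lemma 2 again yields (i). ∎

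**Proof of Corollary 1.** By (6), $U_j^\mu+\varepsilon\nabla\log f=V_D^\mu-V_j^\mu$. Thus, for $D'=(\lambda_j',\nu_j)_j$,

$$
\lambda'^\top\mathcal A_\varepsilon(\mu)\lambda'=\|V_D^\mu-V_{D'}^\mu\|_{L^2(\mu)}^2.
$$

By Lemma 2, this vanishes exactly when $\sum_j(\lambda_j-\lambda_j')Q_{\nu_j}=0$. Apply Theorem 1. ∎

**Details for Example 1.** For Gaussian templates, replacing a candidate by the Gaussian with the same mean and covariance does not increase $\mathcal F_0^D$ (Díaz Martín and Murphy, 2026, proof of Thm. 1). It does not increase $\operatorname{Ent}$ either. By uniqueness and invariance under signed permutations of coordinates, the barycenter has the form $\mathcal N(0,r^2\mathrm{Id})$.

On these candidates, $\mathcal F_0^D=\frac12r^2-cr+\text{const}$, where $c$ is the spherical mean of the nonconstant function $\frac1d\sum_j(1+\theta_j^2)^{1/2}$. The single template $\mathcal N(0,c^2\mathrm{Id})$ leads to the same minimization. ∎

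### A.2 The Blind Analysis Problem

**Lemma 3.** *A summand $\rho$ of finitely supported measures $\nu_1,\dots,\nu_N$ is finitely supported. For each $\theta$, every value of $F_\rho(\theta,\cdot)$ is a value of some $F_{\nu_j}(\theta,\cdot)$.*

**Proof.** By (M), $\sum_jq_{\nu_j}(\theta,\cdot)$ is the sum of $q_\rho(\theta,\cdot)$ and another nondecreasing function. So $q_\rho(\theta,\cdot)$ is constant between consecutive elements of the set of all values of the $F_{\nu_j}(\theta,\cdot)$. This proves the second statement. It also bounds the size of $\operatorname{supp}\rho^\theta$ independently of $\theta$. Any finite subset of $\operatorname{supp}\rho$ projects injectively in some direction, so the same bound holds for $\operatorname{supp}\rho$. ∎

**Proof of Theorem 2(a).** For $A\subset Y_j$, let $\ell_{j,A}$ be the affine function $p\mapsto p_j(A)$ on the product of simplices. These functions form a finite set $\mathcal L$ containing the constants $0$ and $1$. A nonconstant $\ell_{j,A}$ determines both $j$ and $A$, and we call $j$ its *color*.

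Fix $p$ such that, for all $\ell_1,\dots,\ell_4\in\mathcal L$,

$$
\ell_1(p)-\ell_2(p)=\ell_3(p)-\ell_4(p)\ \Longrightarrow\ \ell_1-\ell_2\equiv\ell_3-\ell_4. \tag{11}
$$

This excludes finitely many hyperplanes. In particular, distinct elements of $\mathcal L$ have distinct values at $p$. Different templates therefore have their quantile jumps at different levels, so the $q_{\nu_j}$ are linearly independent.

Let $\rho$ be a summand, with finite support $X$. A Dirac mass has $q_\rho=0$, so assume $|X|\ge2$. Call $\theta$ *regular* if $x\mapsto x\cdot\theta$ is injective on each of $X,Y_1,\dots,Y_N$. Regular directions are dense, and each of them orders these sets.

*Step 1: If $C\subset Y_j$ is an interval in every regular order, then $|C|\le1$ or $C=Y_j$.* Otherwise there are non-collinear points $y,y'\in C$ and $y''\in Y_j\setminus C$. Indeed, if $C$ is collinear, take $y''$ off its line. If not, any $y''\notin C$ lies off one of the side lines of a triangle in $C$. An open set of directions places $y''$ strictly between $y$ and $y'$, a contradiction.

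*Step 2: Only one color occurs.* Let $\theta$ be regular and $x\in X$. By Lemma 3, the values of $F_\rho(\theta,\cdot)$ just before and at $x\cdot\theta$ are $\ell^-(p)$ and $\ell^+(p)$, for unique $\ell^\pm\in\mathcal L$. Both are given by initial segments in the order of $\theta$. Since $\ell^+(p)-\ell^-(p)=\rho(\{x\})$, condition (11) shows that the function

$$
w_x:=\ell^+-\ell^-
$$

does not depend on $\theta$.

Suppose that, in some direction, $\ell^-=\ell_{j,A}$ and $\ell^+=\ell_{k,B}$ are nonconstant with $j\ne k$. Then $w_x$ depends on both $p_j$ and $p_k$. So in every regular direction, the two functions $\ell^\pm$ have colors $j$ and $k$ in some order. Comparing the dependence on $p_j$ shows that either $\ell^-=\ell_{j,A}$ or $\ell^+=\ell_{j,Y_j\setminus A}$.

Thus $A$ or its complement is an initial segment in every regular order, and both are always intervals. They are proper subsets, and one has at least two points because $|Y_j|\ge3$. This contradicts Step 1. Hence, for each regular $\theta$, consecutive nonconstant levels of $\rho$ share a color, and so all its nonconstant levels have one color $j$.

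*Step 3: Conclusion.* It follows that $w_x=\ell_{j,C_x}$, where the $C_x$ are nonempty proper intervals that partition $Y_j$ and are ordered like the points $x$. Since $w_x$ does not depend on $\theta$, neither do $j$ and $C_x$. By Step 1, $C_x=\{y(x)\}$ is a singleton.

The bijection $x\mapsto y(x)$ preserves masses and preserves every regular order. Hence each $x-x'$ is a positive multiple of $y(x)-y(x')$. On a nondegenerate triangle of $Y_j$, the three multiples equal one number $\alpha>0$. Every other point forms a nondegenerate triangle with one of its sides. Therefore $x=\alpha y(x)+z$ for all $x\in X$ and a fixed $z$, and $q_\rho=\alpha q_{\nu_j}$. ∎

**Proof of Theorem 2(b).** Let $Y_j$ be the support of $\nu_j$. An *edge* is a pair of points of the same $Y_j$. Its *slope* is the ratio of the second to the first coordinate of their difference. We write $K_4$ for the six edges on four points.

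*Step 1: A set of at most six edges, other than a $K_4$, has algebraically independent slopes.* Ignoring isolated vertices, the only nonempty graph with at most six edges and minimum degree at least three is $K_4$. So some vertex $y$ has degree one or two. Let $\mathbb K$ be the field generated by the coordinates of all other points.

A single slope at $y$ is transcendental over $\mathbb K$. Two slopes at $y$ determine its first two coordinates rationally over $\mathbb K$, so they are algebraically independent over $\mathbb K$. Remove $y$ and use induction.

In particular, distinct edges are not parallel, and no three points of a template are collinear.

*Step 2: Differences of a summand match distinct edges.* Let $\rho$ be a summand other than a Dirac mass. By Lemma 3, its masses are multiples of $1/m$. So $\rho$ is uniform on a list $X=(x_1,\dots,x_m)$, possibly with repetitions.

For $r\in[m-1]$, let $h_r^X(\theta)$ be the sum of the $r$ largest numbers $x_a\cdot\theta$. This function is convex. By (C) at $t=1-r/m$, so is $\sum_jh_r^{Y_j}-h_r^X$. Consequently,

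$$
h_r^X\text{ is differentiable wherever }\textstyle\sum_jh_r^{Y_j}\text{ is differentiable.} \tag{12}
$$

The function $h_r^X$ fails to be differentiable at $\theta$ exactly when the cut after rank $r$ splits a group of tied entries that are not all the same point. Such a group of size $k$ accounts for $k-1$ values of $r$.

Let $u=x_a-x_b\ne0$. Choose a nonzero $\theta\perp u$ that is orthogonal only to edges parallel to $u$. At $\theta$, the number of $r$ for which $\sum_jh_r^{Y_j}$ is not differentiable equals the number of edges parallel to $u$, which is at most one. For $h_r^X$, that number is at least one. It is at least two if a second pair of indices has a nonzero difference parallel to $u$.

By (12), $u$ is parallel to exactly one edge $e(a,b)$, and no second such pair exists. This also rules out repetitions, since $x_a=x_{a'}\ne x_b$ would give two pairs. Thus $X$ consists of $m$ distinct points, and $e$ is injective on pairs.

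*Step 3: Triangles go to triangles.* The six slopes determined by four points of $X$ are unchanged by translation and scaling. They are therefore rational functions of five numbers, and are algebraically dependent. By Step 1, $e$ maps these six pairs onto a $K_4$.

Since $m\ge5$, each triple of indices lies in two different quadruples. By injectivity, their two copies of $K_4$ share exactly the three edges of the triple. The common edges of two complete graphs form a complete graph, so these three edges form a triangle.

*Step 4: $X$ is a dilated copy of a template, up to sign.* Write $e(1,2)=\{y_1,y_2\}\subset Y_j$, labeled so that $x_1-x_2=\alpha(y_1-y_2)$ with $\alpha>0$. For $c\ge3$, let $y_c\in Y_j$ be the third vertex of the image of the triangle $\{1,2,c\}$. The $y_c$ are distinct because $e$ is injective. Two nonparallel lines meet at most once, so there are two cases:

- $e(1,c)=\{y_1,y_c\}$ and $e(2,c)=\{y_2,y_c\}$, and then $x_c=x_1+\alpha(y_c-y_1)$;
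- $e(1,c)=\{y_2,y_c\}$ and $e(2,c)=\{y_1,y_c\}$, and then $x_c=x_1-\alpha(y_c-y_2)$.

If $c$ and $c'$ fell in different cases, then $e(1,c)$ and $e(1,c')$ would be disjoint, contrary to Step 3. Hence $X=\pm\alpha Y_j+z$ for some $z$.

*Step 5: Sign and independence.* For any $j$, the directions exposing a given one-dimensional face of $\operatorname{conv}Y_j$ form an open cone in the hyperplane orthogonal to that face. Choose such a direction $\theta_j$ that is orthogonal to no other edge. Among all the functions $h_r^{Y_k}$, only $h_1^{Y_j}$ is not differentiable at $\theta_j$. This proves that the $q_{\nu_j}$ are linearly independent.

If $X=-\alpha Y_j+z$, then $h_{m-1}^X$ is not differentiable at $\theta_j$, which contradicts (12). So $q_\rho=\alpha q_{\nu_j}$. ∎

**Proof of Theorem 2(c).** Let $E_n\subset\mathcal P(K)^N$ consist of the families having a summand $\rho$ with $\|q_\rho-\alpha q_{\nu_j}\|\ge1/n$ for all $j$ and all $\alpha\ge0$. We show that $E_n$ is closed.

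Take a convergent sequence in $E_n$, and translate the corresponding summands to have mean zero. By (M), each $q_\rho(\theta,\cdot)$, $|\theta|=1$, has oscillation at most $N\operatorname{diam}K$. The summands are thus supported in a fixed ball, and a subsequence converges in $W_2$. All quantile functions then converge in $L^2(0,1)$, uniformly for $\theta$ on the sphere. Properties (M) and (C), and the inequalities defining $E_n$, pass to the limit.

Linear independence is an open condition. The rigid families are the linearly independent ones outside $\bigcup_nE_n$, so they form a $G_\delta$. This set is dense because it contains the histograms of part (a) with $Y_j\subset K$. ∎

**Proof of Theorem 3.** Conditions (7) and equality of the weighted means give $Q_{D'}=Q_D$, and hence equality of the barycenters.

Conversely, equal barycenters give $Q_{D'}=Q_D$ by Theorem 1. Integrating in $t$ identifies the weighted means, so $\sum_k\lambda_k'q_{\nu_k'}=\sum_j\lambda_jq_{\nu_j}$. For each $k$, the function

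$$
\sum_jq_{\nu_j}-\lambda_k'q_{\nu_k'}=\sum_j(1-\lambda_j)q_{\nu_j}+\sum_{l\ne k}\lambda_l'q_{\nu_l'}
$$

satisfies (M) and (C). Thus $(\lambda_k'\mathrm{Id})_\#\nu_k'$ is a summand, and rigidity gives $q_{\nu_k'}=\alpha_kq_{\nu_{\pi(k)}}$. Now (3) and linear independence yield (7).

For normalized templates, $\alpha_k=1$ and $z_k=0$. The map $\pi$ is onto because every $\lambda_j>0$. It is one-to-one if the $\nu_k'$ are distinct. ∎

**Proof of Proposition 2.** The measure $\mu$ has finite entropy, so there are optimal maps $S_j$ from $\mu$ to $\nu_j$. Put $S=\sum_j\lambda_jS_j$, $\nu'=S_\#\mu$, and $c=\sum_j\lambda_j\int|S_j-S|^2d\mu$. For $X\sim\mu$ and any square-integrable $Z$,

$$
\sum_j\lambda_j\mathbb E|Z-S_j(X)|^2=\mathbb E|Z-S(X)|^2+c.
$$

Given $\rho$, use the gluing lemma to choose $Z\sim\rho$ optimally coupled with $S(X)$. This gives $\sum_j\lambda_jW_2^2(\rho,\nu_j)\le W_2^2(\rho,\nu')+c$. Taking $Z=X$ gives the reverse inequality at $\rho=\mu$. So the one-template objective, increased by $c/2$, lies above the original objective and touches it at its minimizer $\mu$. ∎

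### A.3 Recovery from Samples

**Proof of Theorem 4.** *Step 1: Continuity.* All templates in $\mathcal D_{N,m}$ are supported in $\{|x|\le\sqrt m\}$. If $D_k\to D'$, the potentials in (6) are uniformly Lipschitz and vanish at the origin. By Arzelà–Ascoli and dominated convergence, every subsequence of the barycenters has a further subsequence converging in total variation and in $W_2$, with convergent entropies. Since $Q_{D_k}\to Q_{D'}$, the limit minimizes $\mathcal F_\varepsilon^{D'}$. By uniqueness, $\operatorname{Bar}_\varepsilon$ is continuous in total variation. In particular, $\widehat D_n$ exists.

*Step 2: Localization.* Let $\mu=\operatorname{Bar}_\varepsilon(D)$. If (8) fails, there are $D_k$, with barycenters $\mu_k$, such that $\operatorname{HS}(\mu_k,\mu)<\operatorname{dist}(D_k,D)/k$. Any limit point of $(D_k)$ has barycenter $\mu$. By (7), its templates of positive weight include every $\nu_j$. Since it has only $N$ templates, it is a relabeling of $D$. We may thus assume that $D_k\to D$.

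Let $Z_j$ be the list of points of $\nu_j$ multiplied by $\lambda_j$. Define $Z_j^k$ likewise, and let $\delta_k=|Z^k-Z|$. Since $\lambda_j=|Z_j|/\sqrt m>0$, the weights and points are locally Lipschitz functions of $Z$. Therefore $\delta_k>0$ and

$$
\operatorname{HS}(\mu_k,\mu)=o(\delta_k). \tag{13}
$$

Along a subsequence, $(Z^k-Z)/\delta_k\to W\ne0$, and each list $W_j$ has sum zero.

*Step 3: Linearization.* For $t\in(\frac{r-1}m,\frac rm)$ and $\theta$ orthogonal to no edge,

$$
Q_D(\theta,t)=\sum_jZ_{j,a_j(r,\theta)}\cdot\theta,
$$

where $a_j(r,\theta)$ indexes the point of $Z_j$ with the $r$-th smallest projection. Order statistics are Lipschitz. Hence $(Q_{D_k}-Q_D)/\delta_k$ is uniformly bounded and converges a.e. to

$$
\dot Q(\theta,t):=\sum_jW_{j,a_j(r,\theta)}\cdot\theta.
$$

With composition taken in the second variable, write

$$
T_{D_k}^{\mu_k}-T_D^\mu=(Q_{D_k}-Q_D)\circ F_{\mu_k}+\big(Q_D\circ F_{\mu_k}-Q_D\circ F_\mu\big).
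$$

The first term, divided by $\delta_k$, converges boundedly a.e. to the odd function $\dot T:=\dot Q\circ F_\mu$.

The second term is a difference of step functions with the same values, whose jumps are at $Q_{\mu_k}(\theta,r/m)$ and $Q_\mu(\theta,r/m)$, $r\in[m-1]$. By (6), the densities of the $\mu^\theta$ are bounded below on compact intervals, uniformly in $\theta$. By (13), corresponding jump locations therefore differ by $o(\delta_k)$. So the second term has $L^1(ds)$ norm $o(\delta_k)$, uniformly in $\theta$.

It follows that the potentials in (6) satisfy

$$
\frac{\Psi_k(x)-\Psi(x)}{\delta_k}\longrightarrow\dot\Psi(x):=\int_{\mathbb S^{d-1}}\int_0^{x\cdot\theta}\dot T(\theta,s)\,ds\,d\sigma,
$$

and the quotients are bounded by $C(1+|x|)$. By dominated convergence, the densities satisfy

$$
\frac{f_k-f}{\delta_k}\longrightarrow\frac f\varepsilon\Big(\dot\Psi-\int\dot\Psi\,d\mu\Big)\quad\text{in }L^1(\mathbb R^d).
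$$

*Step 4: Contradiction.* By (13), this limit has zero integral over every half-space. Its Fourier transform then vanishes, so $\dot\Psi$ is constant. Lemma 1 shows that $\dot Q$ does not depend on $t$. Its integral in $t$ is zero, so $\dot Q=0$.

The hyperplanes orthogonal to the edges cut $\mathbb R^d$ into open cones, on each of which the indices $a_j(r,\theta)$ are constant. On each cone, therefore, $\sum_jW_{j,a_j(r,\theta)}=0$ for every $r$. Distinct edges are not parallel. So crossing the hyperplane of the edge $\{a,b\}$ of $Z_j$ at a generic point exchanges only these two indices, and $W_{j,a}=W_{j,b}$. Each $W_j$ is thus constant with sum zero. This contradicts $W\ne0$ and proves (8).

*Step 5: Rate.* By minimality and the triangle inequality,

$$
\operatorname{HS}(\mu,\operatorname{Bar}_\varepsilon(\widehat D_n))\le2\operatorname{HS}(\mu,\widehat\mu_n).
$$

Half-spaces have VC dimension $d+1$, so $\mathbb E\operatorname{HS}(\mu,\widehat\mu_n)\le c\sqrt{(d+1)/n}$ for an absolute constant $c$ (Devroye and Lugosi, 2001, Chs. 3–4). Apply (8). ∎

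### A.4 The Unregularized Case

**Details for Example 3.** Here $Q_D(\theta,t)=h(\theta)\operatorname{sign}(t-\frac12)$ a.e., where $h=\lambda_1|\theta_1|+\frac\pi2\lambda_2|\theta_2|$. Put $H(x)=\int h(\theta)|x\cdot\theta|\,d\sigma$. By (2),

$$
\mathcal F_0^D(\rho)\ge\int\big(\tfrac14|x|^2-H(x)\big)d\rho+\text{const},
$$

with equality for centrally symmetric $\rho$. For $\phi\in[0,\frac\pi2]$, direct integration gives

$$
H(\cos\phi,\sin\phi)=\lambda_1\kappa(\phi)+\tfrac\pi2\lambda_2\,\kappa(\tfrac\pi2-\phi),\qquad \kappa(\phi)=\tfrac1\pi\big[\sin\phi+(\tfrac\pi2-\phi)\cos\phi\big].
$$

This equals $\frac12$ at $\phi=0$. For $\lambda_2\le\frac14$, its derivative multiplied by $\pi$ is

$$
-\lambda_1(\tfrac\pi2-\phi)\sin\phi+\tfrac\pi2\lambda_2\phi\cos\phi\le\phi(\tfrac\pi2-\phi)\big(\tfrac\pi2\lambda_2-\tfrac2\pi\lambda_1\big)\le0.
$$

Hence $H(x)\le|x|/2$, and $\frac14|x|^2-H(x)\ge-\frac14$ with equality at $\pm e_1$. ∎

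**Proof of Theorem 5.** *Step 1: Barycenters of atomless templates are atomless.* For a.e. $\theta$, the function $Q_D(\theta,\cdot)$ is strictly increasing. Suppose that a minimizer $\mu$ has an atom $x_0$ of mass $a$. Then $Q_\mu(\theta,\cdot)=x_0\cdot\theta$ on the interval of length $a$ starting at $\mu\{x\cdot\theta<x_0\cdot\theta\}$.

Let $\xi(\theta,\cdot)$ equal $-|\theta_1|$ on the lower half of that interval, $|\theta_1|$ on the upper half, and zero elsewhere. Splitting the atom equally between $x_0\pm\delta e_1$ gives a measure $\mu_\delta$ whose projections are the laws of $(Q_\mu+\delta\xi)(\theta,\cdot)$. Since $\langle\xi,Q_\mu\rangle=0$,

$$
\mathcal F_0^D(\mu_\delta)\le\mathcal F_0^D(\mu)-\delta\langle\xi,Q_D\rangle+O(\delta^2).
$$

As $\langle\xi,Q_D\rangle>0$, this contradicts minimality.

By (9), every barycenter therefore satisfies $\sum_j\lambda_jU_j^\mu=0$, so

$$
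\lambda'^\top\mathcal A(\mu)\lambda'=\Big\|\sum_j(\lambda_j-\lambda_j')V_j^\mu\Big\|^2_{L^2(\mu)}.
$$

Let $\mathcal O$ be the set of families for which $V_1^\mu,\dots,V_N^\mu$ are linearly independent in $L^2(\mu)$, for every $\lambda$ and every barycenter $\mu$. It remains to show that $\mathcal O$ is open and dense.

*Step 2: Openness.* Let families $\nu^k\notin\mathcal O$ converge to $\nu\in(\mathcal P_2^\circ)^N$. Choose weights $\lambda^k$, barycenters $\mu_k$, and unit vectors $c^k$ with $\sum_jc_j^kV_j^k=0$, where $V_j^k$ is the field of $\nu_j^k$ at $\mu_k$. By (2), the $\mu_k$ have bounded second moments. Along a subsequence, $\lambda^k\to\lambda$, $c^k\to c$, and $\mu_k\to\mu$ weakly. By (2) and lower semicontinuity, $\mu$ is a barycenter of the limit dictionary. It is atomless by Step 1.

Choose $X_k\sim\mu_k$ converging a.s. to $X\sim\mu$. For a.e. $\theta$, the functions $F_{\mu_k}(\theta,\cdot)$ are continuous and converge uniformly to the continuous function $F_\mu(\theta,\cdot)$. So the variables $t_k=F_{\mu_k}(\theta,X_k\cdot\theta)$ are uniform on $(0,1)$ and converge a.s. to $t_\infty=F_\mu(\theta,X\cdot\theta)$.

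Approximate $Q_{\nu_j}$ in $L^2$ by bounded continuous functions, and use $\|Q_{\nu_j^k}-Q_{\nu_j}\|\to0$. This gives $Q_{\nu_j^k}(\theta,t_k)\to Q_{\nu_j}(\theta,t_\infty)$ in $L^2(\sigma\otimes\mathbb P)$. Hence $V_j^k(X_k)\to V_j^\mu(X)$ in $L^2(\mathbb P)$. Thus $\sum_jc_jV_j^\mu=0$, and $\nu\notin\mathcal O$.

*Step 3: A dense class.* Let $\omega_j$ have density proportional to $(1+|x|^2)^{-(d+2+j)/2}$. The families $\nu_j=(1-\eta)\rho_j+\eta\omega_j$, with $0<\eta<1$ and $\rho_j$ atomless and compactly supported, are dense. For such a family, uniformly in $\theta\in\mathbb S^{d-1}$,

$$
Q_{\nu_j}(\theta,1-t)\sim-Q_{\nu_j}(\theta,t)\sim C_j\,t^{-1/(2+j)}\quad\text{as }t\downarrow0, \tag{14}
$$

where $C_j>0$. Moreover, $Q_{\nu_j}$ is bounded when $t$ stays away from $0$ and $1$. We show that these families lie in $\mathcal O$. Fix weights and a barycenter $\mu$.

*Step 4: $\mu$ has unbounded support.* Put $\Gamma_\theta(t)=\int_t^1\sum_j\lambda_jq_{\nu_j}(\theta,u)\,du$. This function is concave and nonnegative, and vanishes at $0$ and $1$. For compactly supported $\rho$, (2) and Fubini's theorem give

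$$
\mathcal F_0^D(\rho)=\frac1{2d}\int\Big|x-\sum_j\lambda_j\bar x_{\nu_j}\Big|^2d\rho-\iint\Gamma_\theta\big(F_\rho(\theta,s)\big)\,ds\,d\sigma+\text{const}.
$$

Suppose that $\mu$ is supported in $\{|x|\le R\}$, and take $\rho=(1-\tau)\mu+\tau\delta_{3Re_1}$. By concavity, $\Gamma_\theta(F_\rho)\ge(1-\tau)\Gamma_\theta(F_\mu)$ everywhere. On $\{\theta_1>\frac23,\ R<s<2R\}$, we have $\Gamma_\theta(F_\mu)=0$ and $\Gamma_\theta(F_\rho)=\Gamma_\theta(1-\tau)$. Thus

$$
\mathcal F_0^D(\rho)-\mathcal F_0^D(\mu)\le C\tau-R\int_{\{\theta_1>2/3\}}\Gamma_\theta(1-\tau)\,d\sigma.
$$

By (14), $\Gamma_\theta(1-\tau)/\tau\to\infty$ uniformly as $\tau\downarrow0$. This contradicts minimality.

*Step 5: Independence.* By the centerpoint theorem (Rado, 1946), there is a point $o$ such that every closed half-space containing $o$ has $\mu$-mass at least $1/(d+1)$. For a.e. $\theta$, it follows that $T_j^\mu(\theta,x\cdot\theta)\ge-C$ when $(x-o)\cdot\theta\ge0$, and $T_j^\mu(\theta,x\cdot\theta)\le C$ when $(x-o)\cdot\theta\le0$. With $u(x)=(x-o)/|x-o|$, we obtain for $\mu$-a.e. $x$

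$$
u(x)\cdot V_j^\mu(x)=I_j(x)+O(1),\qquad I_j(x):=\int|T_j^\mu(\theta,x\cdot\theta)|\,|u(x)\cdot\theta|\,d\sigma<\infty.
$$

Suppose that $\sum_jc_jV_j^\mu=0$ $\mu$-a.e. with $c\ne0$, and let $i$ be the least index with $c_i\ne0$. By Step 4, we can choose points $x_k$ at which these identities hold, with $|x_k|\to\infty$ and $u(x_k)\to u$.

If $\theta\cdot u\ne0$, then $F_\mu(\theta,x_k\cdot\theta)$ tends to $0$ or $1$. By (14) and Fatou's lemma, $I_i(x_k)\to\infty$. For $j>i$ and any $\delta>0$, (14) also gives $|Q_{\nu_j}|\le\delta|Q_{\nu_i}|+C_\delta$, so $I_j(x_k)=o(I_i(x_k))$. Therefore

$$
0=\sum_jc_j\,u(x_k)\cdot V_j^\mu(x_k)=(c_i+o(1))\,I_i(x_k),
$$

a contradiction. ∎

## References

- Bigot, J., Cazelles, E., and Papadakis, N. (2019). Penalization of barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 51.
- Bonneel, N., Peyré, G., and Cuturi, M. (2016). Wasserstein barycentric coordinates: histogram regression using optimal transport. *ACM Trans. Graph.*, 35.
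- Bonneel, N., Rabin, J., Peyré, G., and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision*, 51.
- Bonnotte, N. (2013). *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud.
- Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Adv. Appl. Math.*, 32.
- Carlier, G., Eichinger, K., and Kroshnin, A. (2021). Entropic-Wasserstein barycenters: PDE characterization, regularity, and CLT. *SIAM J. Math. Anal.*, 53.
- Choi, B. and Seo, G. (2026). Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Díaz Martín, R. and Murphy, J. M. (2026). Sliced Wasserstein barycenters: the analysis approach within the barycentric coding model in the Wasserstein space. arXiv:2610.08734.
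- Donoho, D. and Stodden, V. (2003). When does non-negative matrix factorization give a correct decomposition into parts? *NeurIPS*.
- Helgason, S. (1999). *The Radon Transform*, 2nd ed. Birkhäuser.
- Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25.
- Liutkus, A., Şimşekli, U., Majewski, S., Durmus, A., and Stöter, F.-R. (2019). Sliced-Wasserstein flows: nonparametric generative modeling via optimal transport and diffusions. *ICML*.
- Mallery, B., Aeron, S., and Murphy, J. M. (2026). Sparse dictionary learning for measure-valued data via linearized optimal transport: efficient algorithms and sample complexity. arXiv:2610.12924.
- McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80.
- Mueller, M., Aeron, S., Murphy, J. M., and Tasissa, A. (2022). Geometric sparse coding in Wasserstein space. arXiv:2210.12135.
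- Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.*, 21.
- Schmitz, M. A., et al. (2018). Wasserstein dictionary learning: optimal transport-based unsupervised nonlinear dictionary learning. *SIAM J. Imaging Sci.*, 11.
- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.
- Shephard, G. C. (1963). Decomposable convex polyhedra. *Mathematika*, 10.
- Solmon, D. C. (1987). Asymptotic formulas for the dual Radon transform and applications. *Math. Z.*, 195.
- Tanguy, E., Flamary, R., and Delon, J. (2023). Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. arXiv:2304.12029.
- Werenski, M., Jiang, R., Tasissa, A., Aeron, S., and Murphy, J. M. (2022). Measure estimation in the barycentric coding model. *ICML*.
- Whiteley, W. (1996). Some matroids from discrete applied geometry. *Contemp. Math.*, 197.
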